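# Exact reconstruction of sparse diffusively coupled networks from typical Laplacian spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** To turn a proportionally damped reduced-order model into a network of $r$ identical nodes, one needs a weighted graph whose Laplacian has prescribed eigenvalues. The known general constructions use the complete graph, and sparsifying it changes the eigenvalues. This paper shows that most spectra are realized exactly by sparse graphs. For every $\kappa>1$, one graph with $O(r\kappa^2(\kappa-1)^{-2}\log^{18}r)$ edges realizes, by a choice of non-negative weights, all but a fraction $1/r$ by volume of the spectra whose nonzero eigenvalues lie in $[1,\kappa]$. Up to the logarithmic factor, and capped at $r^2$, this many edges are necessary for every such spectrum. A similar upper bound holds when each eigenvalue is confined to its own cell of a logarithmic grid, with a polylogarithmic dependence on the range of the spectrum. Both results follow from a deterministic sufficient condition on the eigenvalue spacings. The spectra that force the complete graph are also characterized. The upper bounds are asymptotic existence results.

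**Keywords:** Second-order networks, diffusive coupling, graph reconstruction, inverse eigenvalue problem, sparsity

## 1. Introduction

Mass-spring-damper structures, power grids and electrical circuits are modelled as networks whose nodes interact through a graph Laplacian. When such a model is reduced, the result should again be a network [1]. Clustering achieves this automatically. Methods based on balancing [2] or optimization [3] first compute an abstract model of order $r$, and then look for a weighted graph on $r$ nodes whose Laplacian has the right eigenvalues. The second step costs no accuracy. Its value depends on sparsity, however, since a complete reduced graph can have more edges than the original network.

The general results on this step fall into two families. The first is exact but dense. Every spectrum is realized on the complete graph [2, 5, 6], as was known for distinct eigenvalues from [4], and no other graph realizes all spectra [6]. The second is sparse but approximate. Spectral sparsification [8, 9] leaves $O(r/\varepsilon^2)$ edges and moves each eigenvalue by an uncontrolled factor in $[1-\varepsilon,1+\varepsilon]$. This is the route taken in [5].

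Less is known about exact sparse realizations. Yu, Cheng, Scherpen and Xiong [3] impose zeros by solving nonlinear equations. They observe that success depends on the eigenvalues, and leave open how. Stars and some small graphs are treated in [6], and a local perturbation theory is developed in [7]. For symmetric matrices with a free diagonal, any distinct eigenvalues can be obtained on any connected graph by using very weak couplings [10]. A Laplacian does not allow this, because its diagonal is the sum of its couplings.

This paper determines the number of edges needed for a typical spectrum, up to logarithmic factors.

- Theorem 1 gives one sparse graph that realizes exactly all spectra which are evenly spread over given intervals.
- Theorem 2 gives lower bounds. Theorem 3 shows that a non-complete graph exists if and only if the largest and smallest nonzero eigenvalues have ratio at least $r/(r-2)$.
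- Theorem 4 shows that the answer is $\tilde\Theta(\min\{r^2,\,r\kappa^2/(\kappa-1)^2\})$ for all but a fraction $1/r$ of the spectra in $[1,\kappa]^{r-1}$. It also treats every box of a logarithmic grid of relative width $\varepsilon$. When the range of the box is polynomial in $r$, a graph with $\tilde O(r/\varepsilon^2)$ edges reaches nearly all of its points. Sparsification guarantees only some point near a given one.

The proof uses several known ideas: eigenvectors supported on twin nodes [11], random Cayley graphs [12], random perturbations that prevent eigenvalue clusters [13], and Brouwer's theorem for inverse eigenvalue problems [14]. The new step is to use twin nodes like tuned vibration absorbers [15]. They move the delocalized eigenvalues of a sparse graph exactly onto their targets while all weights stay non-negative.

Section 2 formulates the problem and Section 3 presents the results. Section 4 applies them to explicit spectra, and Section 5 concludes. Theorem 1 is proved in Appendix A.

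*Notation:* $\mathbf 1$ is the all-ones vector, $\mathbf 1_X$ is the indicator vector of $X$, and $e_i$ is the $i$-th unit vector. $\mathbb F_2$ is the field with two elements. The symbols $c$, $C$ and $O(\cdot)$ involve absolute positive constants, while $\tilde O$ and $\tilde\Theta$ also hide powers of $\log r$. Throughout, $r\ge3$.

## 2. Preliminaries & problem formulation

A weighting of an undirected graph $\mathcal G$ is a symmetric matrix $W$ with non-negative entries whose off-diagonal entries vanish outside the edges of $\mathcal G$. Its Laplacian is $L=\operatorname{diag}(W\mathbf 1)-W$. Diagonal entries of $W$, called loops, do not affect $L$ and are not counted as edges.

A *spectrum* is a list $\mu\in(0,\infty)^{r-1}$. A graph on $r$ nodes *realizes* $\mu$ if one of its Laplacians has the eigenvalues $0,\mu_1,\dots,\mu_{r-1}$, with multiplicities. Let $m(\mu)$ be the least number of edges of such a graph. The graph must be connected, so $m(\mu)\ge r-1$.

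Consider a reduced model with proportional damping,

$$\ddot{\hat x}+(\alpha I+\beta\hat K)\dot{\hat x}+\hat K\hat x=\hat Fu,\qquad \hat y=\hat H\hat x,\tag{1}$$

where $\hat K\in\mathbb R^{r\times r}$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_{r-1}>\lambda_r\ge0$. As in [3], we seek an orthogonal matrix $U$ and a Laplacian $L$ with

$$U\hat KU^\top=\lambda_rI+L.\tag{2}$$

In the coordinates $U\hat x$, the model is then a diffusively coupled network with equal masses and equal springs to the ground. Equation (2) is solvable on $\mathcal G$ exactly when $\mathcal G$ realizes $\mu_i=\lambda_i-\lambda_r$. All results below concern this setting of $r$ identical nodes.

**Problem 1.** Determine how $m(\mu)$ depends on $\mu$, and find sparse graphs that realize large sets of spectra.

The following example shows the mechanism behind our solution.

**Example 1.** Join nodes $1,2$ to nodes $3,4$ by four unit edges. The eigenvalues are $0,4,2,2$, and the last two belong to $f=(e_3-e_4)/\sqrt2$ and $e=(e_1-e_2)/\sqrt2$. An edge of weight $w$ between nodes 1 and 2 changes only the eigenvalue of $e$. Adding $\Gamma(ef^\top+fe^\top)$ to $L$ changes the four unit weights to $1\pm\Gamma/2$. On the span of $f$ and $e$, the Laplacian is now

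$$\begin{bmatrix}2&\Gamma\\ \Gamma&2+2w\end{bmatrix}.$$

For $w=5/8$ and $\Gamma=3/2$, its eigenvalues are $1$ and $17/4$. Thus $e$ acts as a resonator, which replaces the eigenvalue of $f$ by two chosen values on either side of it.

## 3. Main Results

We first prove a deterministic upper bound, then give lower bounds, and finally combine the two for typical spectra.

### 3.1. Sparse realization of evenly spread spectra

The first lemma is a block form of the known dense construction [2, 5, 6].

**Lemma 1.** *Partition the nodes into nonempty sets $X_1,\dots,X_{p+1}$, where $|X_{p+1}|=1$, and put $U_j=X_j\cup\dots\cup X_{p+1}$. Given $0=c_0\le c_1\le\dots\le c_p$, let*

$$w_i=\sum_{l\le i}\frac{c_l-c_{l-1}}{|U_l|}\le\frac{c_i}{|U_i|}.$$

*For $i\le p$ and $j\ge i$, join every node of $X_i$ to every node of $X_j$ with weight $w_i$, loops included. Then for $j\le p$, the row sums of $W$ on $X_j$ equal $c_j$, and the unit vectors*

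$$h_j\ \propto\ \frac{\mathbf 1_{X_j}}{|X_j|}-\frac{\mathbf 1_{U_{j+1}}}{|U_{j+1}|}$$

*are orthonormal eigenvectors of $L$ with eigenvalues $c_j$.*

*Proof.* Up to a loop at the last node, $W=\sum_i(c_i-c_{i-1})\mathbf 1_{U_i}\mathbf 1_{U_i}^\top/|U_i|$. This gives the row sums and $L=\sum_i(c_i-c_{i-1})\Pi_i$, where $\Pi_i$ projects onto the zero-sum vectors supported on $U_i$. Now $\Pi_ih_j=h_j$ for $i\le j$, and $\Pi_ih_j=0$ for $i>j$. ∎

Taking singletons shows that the complete graph realizes any non-negative eigenvalues on $\mathbf 1^\perp$. The second lemma locates eigenvalues under perturbations that need not be small in norm.

**Lemma 2.** *Let $Z=\operatorname{diag}(z_a)$, let $V$ be symmetric, and let the intervals $[z_a-\rho_a,z_a+\rho_a]$, $\rho_a>0$, be pairwise disjoint. Suppose that every endpoint $\zeta$ of these intervals satisfies*

$$\sum_{a,b}\frac{V_{ab}^2}{|\zeta-z_a|\,|\zeta-z_b|}<1.\tag{3}$$

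*Then each interval contains exactly one eigenvalue of $Z+V$.*

*Proof.* Write $\zeta I-Z-tV=|\zeta I-Z|^{1/2}(S-tY)|\zeta I-Z|^{1/2}$, where $S$ is a diagonal sign matrix. By (3), $Y$ has Frobenius norm less than one. Hence no eigenvalue of $Z+tV$ meets an endpoint as $t$ goes from 0 to 1. ∎

A *profile* consists of intervals $J_g=[a_g,b_g)$, with $0\le a_1<b_1\le a_2<\dots<b_q$, and positive integers $M_1,\dots,M_q$ with sum $r-1$. Define

$$\delta_g=\frac{b_g-a_g}{M_g},\qquad N_g=M_g+\dots+M_q,\qquad B_g=\frac{b_g}{N_g\delta_g},$$

$$B=\sum_gB_g,\qquad \ell=\log\frac{2b_q}{\min_g\delta_g}.$$

The number $B$ measures how crowded the profile is. Since $b_q\ge\sum_gM_g\delta_g$, we have $\ell\ge\log r$.

**Definition 1.** A spectrum is *$\sigma$-even* for a profile if its entries can be divided into groups of sizes $M_1,\dots,M_q$ such that, for every $g$:

1. the smallest entry of group $g$ lies in $J_g$;
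2. every interval $[x,x+\sigma\delta_g)\subseteq J_g$ contains at least one and at most $\sigma^2$ entries of group $g$.

Entries of group $g$ that lie to the right of $J_g$ may have any size and any multiplicity.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every profile and every integer $\sigma\ge C\ell$, there is a graph on $r$ nodes with at most*

$$C\sigma^{18}\,r\,(q+B^2)$$

*edges that realizes every spectrum which is $\sigma$-even for this profile.*

The proof is given in Appendix A. In outline, it has four steps.

1. The nodes are grouped into small sets of twins, called fibres, and the fibres are connected by a sparse version of the graph in Lemma 1. The eigenvalues internal to a fibre can be prescribed freely, provided that they are at least the degree of the fibre.
2. The fibres are arranged in layers of doubling size and increasing degree. This leaves enough fibres of low degree to carry the smallest prescribed eigenvalues.
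3. The remaining eigenvalues are made so thinly spread that each is surrounded by many prescribed values.
4. Those that cannot be set directly are coupled to resonators in the layer below, as in Example 1. Nearby resonators do not interact, and a fixed-point argument removes the remaining error.

**Remark 1.** The graph depends only on the profile and on $\sigma$, and the spectrum enters only through the weights. The exponent 18 is not optimized, and the bound improves on the complete graph only for very large $r$. No efficient algorithm for computing the weights is claimed.

### 3.2. Spectra that require many edges

The first bound below is of the Alon–Boppana type used in [9]. The second is a weighted form of the Moore bound.

**Theorem 2.** *Let $\mu\in[1,\kappa]^{r-1}$. Then*

$$m(\mu)\ge\frac{r}{8\,(r^{-1/2}+\kappa-1)^2}.\tag{4}$$

*If $\mu$ takes at most $d$ distinct values, then also*

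$$m(\mu)\ge\frac{r\,(r/2)^{1/d}}{8(d+1)(1+2\kappa)^d}.\tag{5}$$

*Proof.* Write $L=I-\mathbf 1\mathbf 1^\top/r+E$, where $0\preceq E\preceq(\kappa-1)I$. The off-diagonal part of row $x$ has Euclidean norm at most $r^{-1/2}+\kappa-1$. Its absolute sum is $L_{xx}\ge1/2$. By the Cauchy–Schwarz inequality, node $x$ has at least $\frac14(r^{-1/2}+\kappa-1)^{-2}$ neighbours, which proves (4).

Let $\nu_1,\dots,\nu_d$ list the values of $\mu$, with repetition if necessary. Then $\prod_i(I-L/\nu_i)=\mathbf 1\mathbf 1^\top/r$. Each factor is bounded entrywise in absolute value by $Q=I+|L|$, where $|L|$ is taken entrywise. So every entry of $Q^d$ is at least $1/r$. The symmetric matrix $Q$ has row sums at most $1+2\kappa$.

Put $D=(r/2)^{1/d}$, and let $H$ be the set of nodes with more than $D-1$ neighbours. Expand $Q^d$ as a sum over walks. The walks avoiding $H$ connect at most $rD^d=r^2/2$ ordered pairs. Hence the walks meeting $H$ have total weight at least $r/2$. Their total weight is also at most $(d+1)|H|(1+2\kappa)^d$. Since the graph is connected, each node of $H$ has at least $D/2$ neighbours. There are therefore at least $|H|D/4$ edges, and (5) follows. ∎

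The next theorem settles the question left open in [3]. The case $r=3$ is in [6], and [5] notes that nearly constant spectra force the complete graph.

**Theorem 3.** *A spectrum $\mu$ is realized by a non-complete graph if and only if*

$$\frac{\max_i\mu_i}{\min_i\mu_i}\ge\frac r{r-2}.$$

*Proof.* Let $\mathcal O$ be the set of symmetric matrices with $L\mathbf 1=0$ and with spectrum $\mu$ on $\mathbf 1^\perp$. It is an orbit of $SO(r-1)$, so it is path connected. The vectors $v=e_1+e_2-\frac2r\mathbf 1$ and $v'=e_1-e_2$ are orthogonal and lie in $\mathbf 1^\perp$, and $4L_{12}=v^\top Lv-v'^\top Lv'$. Therefore

$$\max_{L\in\mathcal O}4L_{12}=(2-4/r)\max_i\mu_i-2\min_i\mu_i.$$

If this number is negative, then by symmetry all off-diagonal entries of all matrices in $\mathcal O$ are negative. Otherwise, follow a path in $\mathcal O$ from the complete realization of Lemma 1 to a maximizer. Stop when an off-diagonal entry first vanishes. This gives the Laplacian of a non-complete graph. ∎

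### 3.3. Typical spectra and reconstruction of reduced networks

For $0<\varepsilon\le1$, call the intervals $[(1+\varepsilon)^k,(1+\varepsilon)^{k+1})$, $k\in\mathbb Z$, *cells*. An *$\varepsilon$-box* is a product of $r-1$ cells, with repetitions allowed. These boxes partition the set of all spectra. The *range* of a box is the ratio of its largest endpoint to its smallest.

**Theorem 4.**

*(i) Let $\kappa>1$, possibly depending on $r$, and put $m_*=\min\{r^2,\,r\kappa^2/(\kappa-1)^2\}$. Every $\mu\in[1,\kappa]^{r-1}$ satisfies $m(\mu)\ge cm_*$. There is one graph with at most $Cm_*\log^{18}r$ edges that realizes all but a fraction $1/r$ of this cube, by volume.*

*(ii) For every $\varepsilon$-box of range $\kappa$, there is one graph with at most $Cr\varepsilon^{-2}\log^{20}(r\kappa)$ edges that realizes all but a fraction $1/r$ of the box, by volume.*

*Proof.* Given a profile, draw the $M_g$ entries of group $g$ independently and uniformly from $J_g$. Take $\sigma=\lceil C\ell\rceil$. We claim that the spectrum is $\sigma$-even with probability at least $1-1/r$.

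There is nothing to check for a group with $M_g<\sigma$. Otherwise, cut $J_g$ into at most $M_g$ pieces of length $\sigma\delta_g/2$, the last possibly shorter. Each interval in Definition 1 contains a full piece and meets at most three pieces. A full piece is empty with probability at most $e^{-\sigma/2}$. By the Chernoff bound, a piece receives more than $2\sigma$ entries with probability at most $e^{-\sigma}$. Since $6\sigma\le\sigma^2$, the failure probability is at most $2re^{-\sigma/2}\le1/r$.

(i) The lower bound follows from (4) for $\kappa\le2$, and from $m(\mu)\ge r-1$ for $\kappa>2$. For the upper bound, take $q=1$ and $J_1=[1,\kappa)$, so that $B=\kappa/(\kappa-1)$. If $B^2\ge r$, use the complete graph. Otherwise $\ell=O(\log r)$, and Theorem 1 applies.

(ii) If $\varepsilon<1/r$, use the complete graph. Otherwise let the $J_g$ be the distinct cells of the box, with multiplicities $M_g$. Then $\ell=O(\log(r\kappa))$, $q\le2\varepsilon^{-1}\log\kappa$, and

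$$B=\frac{1+\varepsilon}{\varepsilon}\sum_g\frac{M_g}{N_g}\le\frac{2(1+\log r)}{\varepsilon}.$$

Theorem 1 gives the bound. ∎

**Remark 2.** An exceptional set of positive volume is unavoidable. Weights are bounded by the trace, so the spectra realized by a given graph form a closed subset of $(0,\infty)^{r-1}$. Hence (5) persists in a neighbourhood of each spectrum to which it applies. For fixed $\kappa$, all spectra close enough to a two-valued one need at least a constant times $r^{3/2}$ edges.

**Corollary 1.** *Suppose that the numbers $\lambda_i-\lambda_r$, $i<r$, of model (1) are $\sigma$-even for a profile, with $\sigma$ as in Theorem 1. Then (1) has the same transfer matrix as a proportionally damped, diffusively coupled network with $r$ identical nodes and at most $C\sigma^{18}r(q+B^2)$ edges. In particular, its $\mathcal H_2$ error relative to any full-order system is unchanged.*

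*Proof.* Theorem 1 solves (2), and an orthogonal change of coordinates preserves the transfer matrix. ∎

## 4. Illustrative Example

The fourth-order model in [3] has stiffness eigenvalues $9.5631$, $7.727$, $5.1027$ and $4.1776$. Thus $\mu=(5.3855,\,3.5494,\,0.9251)$. The ratio in Theorem 3 is about $5.8$ and the threshold is $2$. This explains why a non-complete graph could be found there.

Next consider equally spaced eigenvalues $\mu_k=1+kh$, $1\le k<r$. Take $q=1$ and $J_1=[1+h,1+rh)$. Then $\delta_1=h$, the spectrum is $\sigma$-even for every positive integer $\sigma$, and $B=O(1+1/(rh))$. Theorems 1–3 give the following picture for $r\ge4$.

| Spacing | Least number of edges |
|---|---|
| $h\ge r^{-1}$ | $\tilde\Theta(r)$ |
| $r^{-3/2}\le h\le r^{-1}$ | $\tilde\Theta\big(1/(rh^2)\big)$ |
| $h\le r^{-3/2}$ | $\Theta(r^2)$ |
| $h<2/((r-2)^2-2)$ | exactly $r(r-1)/2$ |

The upper bounds use only the lower half of the spectrum. If $J_1$ is shortened to cover that half, the other eigenvalues may be replaced by arbitrary numbers to the right of $J_1$.

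Finally, let $\mu_k=k^a$ for a fixed $a>0$, which is the growth given by Weyl's law. Put $q=\lfloor\log_2r\rfloor$ and $J_g=[2^{(g-1)a},2^{ga})$, and add the entries beyond $J_q$ to the last group. Within $J_g$ the spacings are comparable to $\delta_g$, and $B_g$ is bounded, with constants depending only on $a$. Hence $m(\mu)=\tilde\Theta(r)$.

## 5. Conclusion

For all but a fraction $1/r$ of the spectra in $[1,\kappa]^{r-1}$, the number of edges needed for exact reconstruction on $r$ identical nodes has been determined up to logarithmic factors. It is nearly linear when $\kappa$ stays away from one, and a single topology suffices. Nearly constant spectra, and spectra of bounded range with a bounded number of distinct values, need polynomially more edges. It remains open whether the logarithmic factors can be removed, and how to estimate $m(\mu)$ for every individual spectrum.

## Appendix A. Proof of Theorem 1

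The constants in $O(\cdot)$ below do not depend on the constant $C$ in $\sigma\ge C\ell$. By taking $C$ large, every quantity that is $O(\ell/\sigma)$ or $O(1/\sigma)$ can be made as small as required.

### A.1. Layers and bands

Put $s=16\sigma^{11}$. Group $g$ receives $M_g$ nodes. They are divided into *layers*, and each layer is divided into *fibres* of equal size.

If $M_g<2s$, the group has one layer, its *foot*, which is a single fibre. Otherwise choose $h\ge0$ with $2^{h+1}s\le M_g<2^{h+2}s$, and write

$$M_g=2^{h+1}s'+\sum_{k=0}^h\epsilon_k2^k,\qquad s\le s'<2s,\quad\epsilon_k\in\{0,1\}.$$

The foot is then one fibre of $s'$ nodes. It is followed by *rungs* of heights $k=0,\dots,h$. The rung of height $k$ has $2^k$ fibres, indexed by $\mathbb F_2^k$, each with $s'+\epsilon_k$ nodes. The top rung has at least $M_g/4$ nodes.

List all layers, group by group, as $X_1,\dots,X_p$. Let $X_{p+1}$ be the remaining node. Layer $i$ has $n_i=2^{k_i}$ fibres of size $s_i\le2s$, where $k_i=0$ for the feet and for $X_{p+1}$.

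For a rung $i$ in group $g$, write $\delta_i$ and $B_i$ for $\delta_g$ and $B_g$, and put

$$\bar w_i=\frac{b_g}{N_g}=B_i\delta_i,\qquad t_i=\sigma^{10}n_i\delta_i,\qquad\bar c_i=a_g+4t_i.$$

The *band* of rung $i$ is $I_i=[\bar c_i-t_i,\bar c_i+t_i]$. Since $t_i$ doubles from rung to rung and $5t_i<M_g\delta_g/2$, the bands are pairwise disjoint and lie in the lower halves of their intervals $J_g$.

For rungs $i\ne j$, let $d_{ij}=|\bar c_i-\bar c_j|\ge t_i+t_j$, and let $d_{jj}=t_j$. If $i\ne j$ and $x\in I_i$, then $t_j\le|x-\bar c_j|\le2d_{ij}$. Integrating $|x-\bar c_j|^{-1}$ and $|x-\bar c_j|^{-2}$ over the disjoint bands gives

$$\sum_i\frac{t_i}{d_{ij}}\le1+2\ell,\qquad\sum_i\frac{t_it_j}{d_{ij}^2}\le5.\tag{A.1}$$

Define, with a sum over all rungs,

$$\tilde B_i=\sum_jB_j\frac{t_it_j}{d_{ij}^2}\ \ge B_i.$$

Each group has $O(\ell)$ layers. Hence $p=O(q\ell)$, and (A.1) gives $\sum_i\tilde B_i=O(\ell B)$.

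### A.2. The graph

**Links.** Take layers $i,j$ with $k_i\le k_j$, possibly $i=j$. Let $\pi:\mathbb F_2^{k_j}\to\mathbb F_2^{k_i}$ keep the first $k_i$ coordinates. A *link* has a strength $w\ge0$ and a pattern $P:\mathbb F_2^{k_i}\to[0,\infty)$. It puts the weight

$$w\,n_i\,P(x+\pi y)$$

between each node in fibre $x$ of $X_i$ and each node in fibre $y$ of $X_j$. It uses at most $2s(|X_i|+|X_j|)\,|\operatorname{supp}P|$ edges.

For $\xi\in\mathbb F_2^{k_i}$, let $v_{i,\xi}$ equal $(-1)^{\xi\cdot x}/\sqrt{|X_i|}$ on fibre $x$ of $X_i$, and zero outside $X_i$. Indices $\xi$ of different lengths are identified by padding with zeros. Put $\hat P(\xi)=\sum_xP(x)(-1)^{\xi\cdot x}$. The substitution $x\mapsto x+\pi y$ shows that the weight matrix of the link satisfies

$$v_{i,\xi}^\top Wv_{j,\xi'}=\begin{cases}w\sqrt{|X_i||X_j|}\,\hat P(\xi),&\xi=\xi',\\0,&\xi\ne\xi'.\end{cases}\tag{A.2}$$

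Its row sums are $w|X_j|\hat P(0)$ on $X_i$ and $w|X_i|\hat P(0)$ on $X_j$.

Call a probability distribution $P$ *$\theta$-biased* if $|\hat P(\xi)|\le\theta$ for all $\xi\ne0$. By Hoeffding's inequality, the empirical distribution of $\lceil\sigma/\theta^2\rceil$ independent uniform samples fails to be $\theta$-biased with probability at most $2re^{-\sigma/2}<1$. Such samples therefore exist.

We use three kinds of link.

1. **Main links.** Each pair of layers $i\le j$, $i\le p$, has a link whose strength is the number $w_i$ of Lemma 1. The values $c_i$ are chosen in A.3. For two rungs, the pattern is $\theta_{ij}$-biased, where
$$\theta_{ij}=\sigma^{-2}(\tilde B_i\tilde B_j)^{-1/2},$$
and its support has size at most $1+\sigma^5\tilde B_i\tilde B_j$. For all other pairs the pattern is defined on a single point, and equals 1.
2. **Ladder links.** For each rung $j$ with $k_j\ge1$, fix points $y_1,\dots,y_T\in\mathbb F_2^{k_j}$, $T=4\sigma^3$, whose empirical distribution $G_j$ is $1/(2\sigma)$-biased. Link rungs $j-1$ and $j$ with strength $t_j/(\sigma|X_j|)$. The pattern is the image of $G_j$ under $\pi$.
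3. **Spreading links.** Link each such rung to itself with strength $t_j/(\sigma|X_j|)$ and pattern $T^{-1}\sum_m\omega_{jm}\mathbf 1_{\{y_m\}}$. The numbers $\omega_{jm}\in[0,1]$ are chosen in A.5.

Let $\mathcal G$ consist of all edges that these links can use, together with a complete graph on each fibre. It depends only on the profile and on $\sigma$. The main links use $O\big(sr(q\ell+\sigma^5\ell^2B^2)\big)$ edges, and all other parts use $O(sr\sigma^3)$. This is the claimed edge bound.

Let $L_0$ be the Laplacian of the sum of all links, and let $R_j$ be the row sum of its weight matrix on $X_j$. By (A.2), $\mathbb R^r$ is the orthogonal sum of the following invariant subspaces of $L_0$:

- the vectors that are constant on each layer;
- for each $\xi\ne0$, the span of the $v_{i,\xi}$ over the rungs with $\xi\in\mathbb F_2^{k_i}$;
- for each fibre, the zero-sum vectors supported on it. These are called *local*, and on layer $j$ they have eigenvalue $R_j$.

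Now fix a $\sigma$-even spectrum. We call its entries *targets*.

### A.3. Vectors constant on layers

For a foot $j$, let $c_j$ be the smallest target of its group. For a rung $j$, choose a target $\mu_j^*\in[\bar c_j,\bar c_j+\sigma\delta_j)$ of its group, and let $c_j$ vary in

$$|c_j-\mu_j^*|\le24t_j/\sigma.\tag{A.3}$$

By Definition 1, the sequence $c_j$ is positive and increasing.

On vectors constant on layers, the main links act like the Laplacian of Lemma 1, because $\hat P(0)=1$. The spreading links act as zero. The ladder link between $j-1$ and $j$ has the quadratic form

$$\frac{t_j}{\sigma}|X_{j-1}|\,\big(v|_{X_{j-1}}-v|_{X_j}\big)^2.$$

The difference in parentheses vanishes for $v=h_i$ unless $i\in\{j-1,j\}$. In those two cases its absolute value is at most $2|X_{j-1}|^{-1/2}$.

Thus $h_j$ is an eigenvector with eigenvalue $c_j$ for every foot $j$. On the remaining $h_j$, the matrix of $L_0$ is $\operatorname{diag}(c_j)$ plus a matrix whose $j$-th absolute row sum is at most $24t_j/\sigma$. The Gershgorin intervals lie in the disjoint bands. So there is exactly one eigenvalue $\Lambda_j(c)$ within $24t_j/\sigma$ of each $c_j$, and it is continuous in $c$.

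The map $c\mapsto\mu^*+c-\Lambda(c)$ sends the box (A.3) into itself. By Brouwer's theorem it has a fixed point, at which $\Lambda_j(c)=\mu_j^*$. Fix this $c$. For every choice of $\omega$,

$$R_j=c_j\ \text{ on feet},\qquad R_j=\bar c_j+O(t_j/\sigma)\ \text{ on rungs}.\tag{A.4}$$

### A.4. The blocks with $\xi\ne0$

We claim the following for every $\omega$. The block of $\xi$ has exactly one eigenvalue $\lambda_{j,\xi}$ within $t_j/2$ of $\bar c_j$, for each rung $j$ occurring in it. Its unit eigenvector $\psi=\sum_i\psi(i)v_{i,\xi}$ satisfies

$$\psi(j)^2\ge\tfrac12,\qquad\psi(i)^2\le\delta_j/\delta_i\quad\text{for all }i.\tag{A.5}$$

We call $(j,\xi)$ a *mode* of rung $j$. Rung $j$ has $n_j-1$ modes.

Write the block as $\operatorname{diag}(\bar c_i)+E+E'$, where $-E$ is the contribution (A.2) of the main links. The matrix $E'$ connects only equal or consecutive rungs of one group, and $E'_{il}=O(t_i/\sigma)$.

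For a rung $i$ in group $g$ we have $|U_i|\ge N_g/4$, so $w_i\le4\bar w_i$. The sequence $\bar w_i$ is nondecreasing, and $\bar w_i|X_i|\le32\sigma B_it_i$. Put $\phi_i=(t_iB_i/\tilde B_i)^{1/2}\le\sqrt{t_i}$. From $|E_{il}|\le4\min(\bar w_i,\bar w_l)\sqrt{|X_i||X_l|}\,\theta_{il}$ we obtain

$$|E_{il}|\le\frac{128}{\sigma}\phi_i\phi_l,\qquad\sqrt{\frac{\bar w_i}{\bar w_l}}\;|E_{il}|\le\frac{128}{\sigma}\phi_i\phi_l.\tag{A.6}$$

In particular, $(E+E')_{il}=O(\sqrt{t_it_l}/\sigma)$. At $\zeta=\bar c_j\pm t_j/2$ we have $|\zeta-\bar c_i|\ge d_{ij}/2$. By (A.1), the sum in (3) is $O(\ell^2/\sigma^2)$, and Lemma 2 locates the eigenvalues.

Put $Y=\sum_l\sqrt{t_l}\,|\psi(l)|$. For $i\ne j$, the eigenvalue equation gives

$$|\psi(i)|\le O(1/\sigma)\frac{\sqrt{t_i}}{d_{ij}}\,Y.$$

By (A.1), $Y\le\sqrt{t_j}+O(\ell/\sigma)Y$, so $Y\le2\sqrt{t_j}$. Using (A.1) again, $\sum_{i\ne j}\psi(i)^2=O(\sigma^{-2})$. This proves the first bound in (A.5).

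The second bound is trivial in the group of $j$. For the other groups, put $\tilde\psi(i)=\sqrt{\bar w_i/\bar w_j}\,\psi(i)$. This rescaling leaves $E'$ unchanged, since $\bar w$ is constant on groups. By (A.6), the preceding argument also gives $\sum_l\sqrt{t_l}\,|\tilde\psi(l)|\le2\sqrt{t_j}$. In a group not containing $j$, let $i$ maximize $|\tilde\psi(i)|$. Then

$$\tfrac12d_{ij}|\tilde\psi(i)|\le O(1/\sigma)\,\phi_i\sqrt{t_j}+O(t_i/\sigma)\,|\tilde\psi(i)|.$$

Since $t_i\le d_{ij}$, the last term can be absorbed on the left. By the definition of $\tilde B_i$,

$$\tilde\psi(i)^2\le\frac{\phi_i^2t_j}{d_{ij}^2}=\frac{B_i\,t_it_j}{\tilde B_i\,d_{ij}^2}\le\frac{B_i}{B_j}.$$

This says that $\psi(i)^2\le\delta_j/\delta_i$. By maximality, the same holds on the whole group.

### A.5. Spreading the modes

On rung $j$, define the scales

$$\rho_j=\sigma\delta_j,\qquad\gamma_j=20\sigma^2\delta_j,\qquad\tau_j=\sigma^6\delta_j.$$

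We choose $\omega$ so that the following holds.

**(S)** *For each rung $j$, every closed interval of length $2\tau_j$ contains fewer than $\sigma$ of the numbers $\lambda_{j,\xi}$, counted with multiplicity.*

Take the $\omega_{jm}$ independent and uniform on $[0,1]$. Fix $j$, and condition on the variables of all other rungs. The variables of rung $j$ enter the block of $\xi$ only through its $(j,j)$ entry, as the term

$$\frac{t_j}{\sigma T}\,\Omega_\xi,\qquad\Omega_\xi=\sum_m\omega_{jm}\big(1-(-1)^{\xi\cdot y_m}\big).$$

The derivative of the simple eigenvalue $\lambda_{j,\xi}$ with respect to this entry is $\psi(j)^2\ge1/2$. So if $\lambda_{j,\xi}$ lies in a given interval of length $4\tau_j$, then $\Omega_\xi$ is confined to an interval of length $8\tau_j\sigma T/t_j=32/n_j$.

Consider $\sigma$ distinct nonzero indices $\xi$. Their sign vectors $((-1)^{\xi\cdot y_m})_m$, together with $\mathbf 1$, have a strictly diagonally dominant Gram matrix, by the choice of $G_j$. Hence the integer coefficient matrix of the corresponding $\Omega_\xi$ has a nonzero $\sigma\times\sigma$ minor, whose absolute value is at least one. Conditioning on the variables outside this minor shows that these $\Omega_\xi$ have joint density at most one.

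The probability that at least $\sigma$ modes of rung $j$ lie in the given interval is therefore at most

$$\binom{n_j}{\sigma}\Big(\frac{32}{n_j}\Big)^{\sigma}\le\Big(\frac{32e}{\sigma}\Big)^\sigma\le2^{-\sigma}.$$

It suffices to test the intervals of length $4\tau_j$ that start at multiples of $2\tau_j$ and meet $I_j$. Over all rungs there are $O(r\sigma^4)$ of them. Thus (S) holds with positive probability. Fix such an $\omega$.

From now on, $k=(j,\xi)$ denotes a mode, with eigenpair $(\lambda_k,\psi_k)$. It inherits $\delta_k,\rho_k,\gamma_k,\tau_k$ from its rung. Two modes are *close* if they belong to the same rung $j$ and their eigenvalues differ by at most $\tau_j$.

### A.6. Tuning the modes

**Choice of targets.** Cut $J_g$ into consecutive intervals of length $\sigma\delta_g$, and mark one target of group $g$ in every fourth interval. Consecutive marked targets are more than $3\sigma\delta_g$ and less than $5\sigma\delta_g$ apart. For each mode $k$ in turn, choose unused marked targets of its group,

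$$\mu_k^-\in[\lambda_k-\gamma_k,\lambda_k-2\rho_k],\qquad\mu_k^+\in[\lambda_k+2\rho_k,\lambda_k+\gamma_k].$$

Each window lies in the band of the mode and contains at least $3\sigma$ marked targets. By (S), fewer than $2\sigma$ of them have been used, including the one from A.3. So the choice is possible.

**Coupling vectors.** For $k=(j,\xi)$, let $S$ consist of $0$ and all $\xi'$ such that $(j,\xi')$ is close to $k$. By (S), $|S|\le\sigma$. Define $f_k$ to be zero outside $X_j$, and on fibre $y$ of $X_j$ to equal

$$f_k(y)=\sqrt{n_j/s_j}\;G_j(y+\xi)\sum_{\xi'\in S}A_{\xi'}(-1)^{\xi'\cdot y}.$$

Then

$$f_k^\top v_{j,\xi''}=\sum_{\xi'\in S}(-1)^{(\xi'+\xi'')\cdot\xi}\,\hat G_j(\xi'+\xi'')\,A_{\xi'}.$$

For $\xi''\in S$, this linear system has unit diagonal and off-diagonal entries of size at most $1/(2\sigma)$. We prescribe the value $1/\psi_k(j)$ at $\xi''=\xi$, and zero on the rest of $S$. The solution satisfies $\sum|A_{\xi'}|\le2\sqrt2<3$.

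Since $0\in S$, the vector $f_k$ is orthogonal to all vectors constant on layers. It is constant on fibres, so it lies in the span of the modes. Using (A.5), we obtain

$$f_k^\top\psi_k=1,\qquad f_k^\top\psi_l=0\ \text{ if }l\ne k\text{ is close to }k,\qquad|f_k^\top\psi_l|\le3\sqrt{\gamma_l/\gamma_k}\ \text{ for all }l.\tag{A.7}$$

**The tuning matrix.** Let the parameters $z_k^\pm$ vary in the box $|z_k^\pm-\mu_k^\pm|\le\rho_k$. Put

$$\nu_k=z_k^-+z_k^+-\lambda_k,\qquad\Gamma_k=\sqrt{(\lambda_k-z_k^-)(z_k^+-\lambda_k)}\le2\gamma_k.$$

Define a symmetric matrix $H(z)$ with $2\times2$ blocks indexed by the modes:

$$H_{kk}=\begin{bmatrix}\lambda_k&\Gamma_k\\\Gamma_k&\nu_k\end{bmatrix},\qquad H_{kl}=\begin{bmatrix}0&\Gamma_lf_l^\top\psi_k\\\Gamma_kf_k^\top\psi_l&0\end{bmatrix}\quad(k\ne l).$$

The block $H_{kk}$ has eigenvalues $z_k^\pm$. Diagonalizing these blocks orthogonally turns $H(z)$ into $\operatorname{diag}(z_k^\pm)+V$. By (A.7), the entries of the block $V_{kl}$ have size at most $6\sqrt{\gamma_k\gamma_l}$. This block vanishes if $k$ and $l$ are equal or close.

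The intervals of radius $\rho_k/2$ around the $z_k^\pm$ are disjoint, and each lies in the band of its mode. Let $\zeta\in I_j$ be an endpoint. Call a mode $l$ *near* if it belongs to rung $j$ and $|\lambda_l-\zeta|\le\tau_j/2$, and *far* otherwise. Let $\Sigma_{\rm near}$ and $\Sigma_{\rm far}$ be the sums of $\gamma_l/|\zeta-z_l^\pm|$ over these modes and both signs. By (S),

$$\Sigma_{\rm near}\le2\sigma\cdot\frac{2\gamma_j}{\rho_j}=80\sigma^2.$$

Every far mode satisfies $|\lambda_l-\zeta|\ge\tau_l/2$. For modes of other rungs, this holds because $\lambda_l$ lies in the middle half of its band. Hence $|\zeta-z_l^\pm|\ge|\zeta-\lambda_l|/2$, and

$$\frac{\gamma_l}{|\zeta-z_l^\pm|}\le\frac{8\gamma_l}{\tau_l}\int_{|x-\lambda_l|\le\tau_l/4}\frac{dx}{|x-\zeta|}.$$

By (S) and the disjointness of the bands, each point lies in fewer than $\sigma$ of these integration intervals. On them, $\min_g\delta_g\le|x-\zeta|\le b_q$. Since $\gamma_l/\tau_l=20\sigma^{-4}$, it follows that $\Sigma_{\rm far}=O(\ell\sigma^{-3})$.

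Any two near modes are close. The sum in (3) is therefore at most

$$72(\Sigma_{\rm near}+\Sigma_{\rm far})\Sigma_{\rm far}=O(\ell/\sigma)<1.$$

By Lemma 2, $H(z)$ has exactly one eigenvalue $\Lambda_k^\pm(z)$ within $\rho_k/2$ of each $z_k^\pm$. The map $z\mapsto\mu^\pm+z-\Lambda(z)$ is continuous and sends the parameter box into itself. At a Brouwer fixed point, the eigenvalues of $H(z)$ are exactly the targets $\mu_k^\pm$. Fix this $z$.

### A.7. Assembly

**Local eigenvalues.** A fibre in layer $i$ has $s_i-1$ local dimensions, which we call slots. Suppose that each slot is assigned a number at least $R_i$. By Lemma 1, we can add non-negative weights inside the fibre so that these numbers become its local eigenvalues. This does not affect vectors that are constant on fibres.

For each mode $k=(j,\xi)$, assign $\nu_k$ to a slot in fibre $\pi\xi$ of rung $j-1$. Each fibre receives at most two such values. They are admissible because $\nu_k\in I_j$ lies above $R_{j-1}\in I_{j-1}$.

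In group $g$, the number of remaining slots and the number of unused targets both equal

$$M_g-1-\sum_j(2n_j-1),$$

where the sum is over the rungs of the group. Assign the unused targets in increasing order, filling first the foot and then the rungs from the bottom up.

All targets of the group are admissible on the foot, by (A.4). For a rung $j$, Definition 1 shows that at most $5n_j\sigma^{11}$ targets of the group lie below $a_g+5t_j$. Layer $j-1$ alone has at least $n_j(s-3)/2\ge5n_j\sigma^{11}$ remaining slots. So every target assigned to rung $j$ is at least $a_g+5t_j\ge R_j$.

Let $L_1$ be the resulting Laplacian. Choose orthonormal local eigenvectors, one for each slot, and let $\eta_k$ be the one for $\nu_k$. Define

$$L=L_1+\sum_k\Gamma_k\big(\eta_kf_k^\top+f_k\eta_k^\top\big).$$

**The matrix $L$ is a Laplacian of $\mathcal G$.** Both $\eta_k$ and $f_k$ have zero sum, so $L\mathbf 1=0$. The added terms affect only entries between consecutive rungs. Consider a node in fibre $x$ of rung $j-1$ and a node in fibre $y$ of rung $j$. Put

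$$Q_{xy}=\sum_{\xi:\,\pi\xi=x}G_j(y+\xi).$$

The ladder link gives this pair the weight $t_jQ_{xy}/(2\sigma s_j)$. The added terms change the entry by at most $6\gamma_j\sqrt{n_j/s_j}\,Q_{xy}$. If $Q_{xy}=0$, nothing changes. Otherwise the ratio of the change to the ladder weight is at most

$$\frac{12\sigma\gamma_j\sqrt{n_js_j}}{t_j}=O(\sigma^{-3/2})<1.$$

Thus no edge is created and no weight becomes negative.

**The matrix $L$ has the prescribed spectrum.** On vectors constant on layers, $L$ agrees with $L_0$. There its eigenvalues are $0$ and the targets chosen in A.3. On the span of the $\psi_k$ and $\eta_k$, its matrix is $H(z)$, whose eigenvalues are the targets $\mu_k^\pm$. The other local eigenvectors are orthogonal to every $\eta_k$ and $f_k$, so they carry the remaining targets. These three subspaces are orthogonal and span $\mathbb R^r$, and every target has been used exactly once. ∎
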